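\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SW}{\mathcal{SW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EV}{\mathbb E}
\newcommand{\Oh}{\mathcal O}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{Welfare in Additively Separable Hedonic Games:\\ Hardness for Two Valuations and a Tight Threshold under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an additively separable hedonic game, $n$ agents are divided into coalitions, and social welfare is the total valuation inside the coalitions.
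Bullinger, Chatziafratis, and Shahkar showed that an $n^{1-\eps}$-approximation of welfare is $\NP$-hard for symmetric valuations in $\{-\lambda,0,1\}$, where $\lambda\ge1$.
They left open whether symmetric valuations in $\{-1,1\}$ admit even a constant-factor approximation.
We prove $\NP$-hardness within $n^{1-\eps}$ for every fixed pair of rational valuations of opposite sign, using a recent two-source extractor of Li.
Under the randomized Exponential Time Hypothesis (ETH), the hardness factor grows to $n/\operatorname{polylog} n$.
We then determine the approximation threshold of the general problem under Gap-ETH.
All games admit a polynomial-time $\Oh(n/\log n)$-approximation, and Gap-ETH excludes a factor of $o(n/\log n)$, already for valuations in $\{-\lambda,0,1\}$ with any fixed rational $\lambda\ge6$.
\end{abstract}

\section{Introduction}

Suppose that we have to divide a group of people into teams, and we know for every pair how well they work together.
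\emph{Additively separable hedonic games} \cite{BJ02} model this by a numerical valuation for each pair of agents.
An agent's utility is the sum of her valuations for her teammates, and the \emph{social welfare} of a partition is the sum of all utilities.
In the simplest version, any two agents are either friends or enemies, with mutual valuation $1$ or $-1$.

For games with $n$ agents, a maximum weight matching approximates the maximum welfare within a factor of $n$ \cite{BR23}.
Bullinger, Chatziafratis, and Shahkar \cite[Theorem~4.1]{BCS25} proved that a factor of $n^{1-\eps}$ is $\NP$-hard for symmetric valuations in $\{-\lambda,0,1\}$, for any fixed $\lambda\ge1$.
Their reduction depends on the neutral valuation $0$, and they ask what happens for symmetric valuations in $\{-1,1\}$, where even a constant-factor approximation had not been excluded.
Their theorem also leaves undecided every factor between $n^{1-\eps}$ and $n$.
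We strengthen it in both respects.

First, we remove the neutral valuation and the condition $\lambda\ge1$.
For every fixed rational $\lambda>0$, an $n^{1-\eps}$-approximation is $\NP$-hard for symmetric valuations in $\{-\lambda,1\}$ (Theorem~\ref{thm:np}).
This answers the open question and classifies all fixed sets of rational valuations.
The reduction is elementary if it may use randomness, and we make it deterministic with a two-source extractor from a recent preprint of Li \cite{Li26}.

The reduction does not use the PCP theorem.
It creates its gap by making many copies of each agent, so that welfare grows quadratically in the number of copies for satisfiable formulas and almost linearly otherwise.
Taking exponentially many copies gives hardness within $n/\operatorname{polylog}n$ under the randomized Exponential Time Hypothesis (ETH).
Under this hypothesis, we can also let $\lambda$ vary with $n$ between $1/n$ and $1$, and the best possible factor is then $\lambda n$ up to polylogarithmic terms (Theorem~\ref{thm:random} and Proposition~\ref{prop:mild}).

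Second, we find the approximation threshold of the general problem, assuming the gap version of ETH.
A simple algorithm achieves a factor of $\Oh(n/\log n)$ in all games (Theorem~\ref{thm:alg}).
Under Gap-ETH, no polynomial-time algorithm achieves $o(n/\log n)$ (Theorem~\ref{thm:tight}).
The lower bound holds within the class studied in \cite{BCS25}, namely for valuations in $\{-\lambda,0,1\}$ with any fixed rational $\lambda\ge6$.
Table~\ref{tab:results} collects the lower bounds for fixed valuations.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
Symmetric valuations & Excluded factor & Assumption & Reference\\
\hline
$\{-\lambda,0,1\}$, $\lambda\ge1$ & $n^{1-\eps}$ & $\mathsf P\ne\NP$ & \cite{BCS25}\\
\hline
$\{-\lambda,1\}$, $\lambda>0$ & $n^{1-\eps}$ & $\mathsf P\ne\NP$ & Theorem~\ref{thm:np}\\
$\{-\lambda,1\}$, $\lambda>0$ & $o(n/\log^5n)$ & randomized ETH & Theorem~\ref{thm:random}\\
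$\{-\lambda,1\}$, $\lambda>0$ & $o(n/\log^3n)$ & randomized Gap-ETH & Theorem~\ref{thm:random}\\
$\{-\lambda,0,1\}$, $\lambda>0$ & $o(n/\log^2n)$ & randomized Gap-ETH & Proposition~\ref{prop:smalllambda}\\
$\{-\lambda,0,1\}$, $\lambda\ge6$ & $o(n/\log n)$ & Gap-ETH & Theorem~\ref{thm:tight}\\
\hline
\end{tabular}
\caption{Factors that cannot be achieved in polynomial time, for fixed rational $\lambda$ and fixed $\eps>0$. The last row is matched by Theorem~\ref{thm:alg}.}
\label{tab:results}
\end{table}

\section{Related work}

Hedonic games go back to Dr\`eze and Greenberg \cite{DG80}, and the additively separable model to Bogomolnaia and Jackson \cite{BJ02}.
Exact welfare maximization is $\NP$-hard for symmetric valuations in $\{-1,1\}$ \cite{ABS13}.
Flammini et al.\ \cite{FKV22} obtained $n^{1-\eps}$-inapproximability for valuations in $\{-n,1\}$.
The closest work to ours is \cite{BCS25}.
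Its extended version \cite{BCMSZ} improves the results on random games, but has the same hardness theorem and still lists the symmetric $\{-1,1\}$ case as open.
When enmity is very mild, the problem becomes easier: valuations in $\{-1/n,1\}$ admit a constant-factor approximation, see, e.g., \cite{FFV25}.

The same objective appears as coalition structure generation in weighted graph games.
There, Bachrach et al.\ \cite{BKKZ13} proved $n^{1-\eps}$-inapproximability, unless $\NP=\mathsf{ZPP}$, for edge weights $\pm1$.
Their graphs are not complete, so this is a result for valuations in $\{-1,0,1\}$.
In both \cite{BKKZ13} and \cite{BCS25}, all positive valuations involve one special agent, and the gap is inherited from the inapproximability of maximum clique.

Our proofs build on several known ideas.
The connection between cliques and quadratic forms on nonnegative vectors, including the shifting argument in Lemma~\ref{lem:form}, is due to Motzkin and Straus \cite{MS65}.
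Murty and Kabadi \cite{MK87} showed that deciding the sign of such a form is hard.
Copying vertices and joining the copies by random or pseudorandom bipartite graphs is a familiar way to obtain complete unweighted instances \cite{AA07}.
Garc\'ia-Soriano and Schohn \cite{GS26} recently used Hadamard matrices in this way to eliminate neutral pairs in a hardness proof concerning correlation clustering.
For a nearly linear gap, we need pseudorandomness on sets of size $n^{\eps}$, which is why we use the extractor of \cite{Li26}.
Finally, our $\Oh(n/\log n)$-approximation adapts Halld\'orsson's method of solving subproblems of logarithmic size exactly \cite{Hal00}.

\section{Preliminaries}

Let $N$ be a set of $n$ agents.
A \emph{symmetric additively separable hedonic game} (ASHG) assigns a rational valuation $v(i,j)=v(j,i)$ to all $i,j\in N$, with $v(i,i)=0$.
It is a \emph{$W$-game} if $v(i,j)\in W$ for all $i\ne j$.
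The \emph{social welfare} of a coalition $C\subseteq N$ and of a partition $\pi$ of $N$ are
\[
\SW(C):=\sum_{i\in C}\sum_{j\in C}v(i,j)\qquad\text{and}\qquad\SW(\pi):=\sum_{C\in\pi}\SW(C).
\]
We write $\pi^*$ for a partition of maximum welfare.
Singletons have welfare $0$, so $\SW(\pi^*)\ge\SW(C)$ for every coalition $C$.
For $c\ge1$, a \emph{$c$-approximation algorithm} outputs a partition $\pi$ with $c\cdot\SW(\pi)\ge\SW(\pi^*)$.
A randomized algorithm has to meet this bound in expectation.

For a graph $G$, we denote its adjacency matrix by $A_G$ and the number of its edges inside a vertex set $C$ by $e_G(C)$.
We let $[k]:=\{1,\dots,k\}$, write $\|\cdot\|$ for the Euclidean norm, and use natural logarithms unless a base is given.

Throughout, $\varphi$ is a CNF formula with $t$ clauses, each consisting of three literals that need not be distinct.
We assume that $t$ is sufficiently large.
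Let $\sat(\varphi)$ be the largest number of clauses that can be satisfied simultaneously.
For $\eta\in[1/t,1/2]$, we call $\varphi$ \emph{$\eta$-unsatisfiable} if $\sat(\varphi)\le(1-\eta)t$.
For $\eta=1/t$, this just means unsatisfiable.
We use the following standard hypotheses, stated in terms of the number of clauses.

\begin{itemize}
\item \emph{ETH} \cite{IP01,IPZ01}: There is $\delta>0$ such that no deterministic algorithm decides satisfiability in time $\Oh(2^{\delta t})$.
\item \emph{Gap-ETH} \cite{Din16,MR17}: There are constants $\delta,\eta>0$ such that no deterministic algorithm distinguishes satisfiable from $\eta$-unsatisfiable formulas in time $\Oh(2^{\delta t})$.
\end{itemize}
The \emph{randomized} versions also exclude algorithms with bounded error.

A reduction has \emph{gap} $\Gamma$ if it maps $\varphi$ to a game and a number $T>0$ such that $\SW(\pi^*)\ge\Gamma T$ if $\varphi$ is satisfiable, and $\SW(\pi^*)\le T$ if $\varphi$ is $\eta$-unsatisfiable.
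A randomized reduction may fail with probability $o(1)$.
A deterministic $c$-approximation algorithm with $c<\Gamma$ distinguishes the two cases, because it finds welfare above $T$ exactly in the first one.
A randomized one finds welfare at least $\SW(\pi^*)/(2c)$ with probability at least $1/(2c)$.
Hence, if $c<\Gamma/2$ and $c=\Oh(n)$, then $\Oh(n)$ repetitions distinguish the cases with bounded error.

The next lemma turns gaps into lower bounds.

\begin{lemma}\label{lem:scale}
Let $k$ be a constant and $f(n)=\Oh(n)$.
Consider a reduction that takes $\varphi$ and an integer $L\ge t^4$, produces a game with $n=\Theta(tL)$ agents in time polynomial in $n$, and has gap $\Omega(f(n)/t^k)$.
If such a reduction exists for $\eta=1/t$, then ETH excludes a polynomial-time $o(f(n)/\log^kn)$-approximation for these games.
If one exists for every constant $\eta$, then Gap-ETH excludes it.
If the reduction or the algorithm is randomized, the same holds with the randomized hypotheses.
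\end{lemma}

\begin{proof}
Suppose that such an algorithm exists.
Together with the reduction and any repetitions, it runs in time $\Oh(n^a)$ for a constant $a$.
Let $\delta$ be the constant of the hypothesis and set $L=\lceil2^{\delta t/(2a)}\rceil$.
Then the running time is $\Oh(2^{\delta t})$.
Since $t=\Oh(\log n)$, the gap is $\Omega(f(n)/\log^kn)$, which exceeds twice the approximation factor for large $t$.
This contradicts the hypothesis.
\end{proof}

\section{Games with Two Valuations}

A $\{-\lambda,1\}$-game is determined by its \emph{friendship graph} $F$, whose edges are the pairs of valuation~$1$.
With $p:=\lambda/(1+\lambda)$, every coalition $C$ satisfies
\begin{equation}\label{eq:surplus}
\SW(C)=(1+\lambda)\bigl(2e_F(C)-p\,|C|\,(|C|-1)\bigr).
\end{equation}
Thus, a coalition has positive welfare exactly if its density of friendships exceeds $p$.
We will construct graphs in which a large coalition has density slightly above $p$ if $\varphi$ is satisfiable, and no large coalition does so otherwise.

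\subsection{A Reduction without Neutral Valuations}\label{sec:reduction}

In this subsection, $\lambda>0$ may depend on $n$, but is bounded from above by a constant.
We start from Karp's graph $G$ for $\varphi$ \cite{Kar72}.
Its vertices are the $3t$ occurrences of literals.
Two occurrences are adjacent if they belong to different clauses and are not complementary.
The largest clique of $G$ has size $\sat(\varphi)$.

The agents are $N=V(G)\times[L]$, so $n=3tL$.
Let $B$ be the graph on $N$ in which $(u,x)$ and $(w,y)$ are adjacent if $uw$ is an edge of $G$.
The largest clique of $B$ also has size $\sat(\varphi)$.
If $\varphi$ is satisfiable, fix a clique $K$ of size $t$ in $G$ and let $C^*=K\times[L]$.
Otherwise, let $C^*=\emptyset$.
The set $C^*$ is used only in the analysis.

Set $\theta:=\eta/(5t)$ and choose $q$ with
\begin{equation}\label{eq:q}
p\,(1+3\theta)\,\frac t{t-1}\ \le\ q\ \le\ p\,(1+4\theta)\,\frac t{t-1}.
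\end{equation}
This interval has length at least $p\theta$.
Since $p$ is bounded away from $1$, we have $p\le q<1$ for large $t$.
The friendship graph will contain about a $q$-fraction of the edges of $B$, in the following sense.

\begin{definition}\label{def:faithful}
Let $B$ be a graph, $C^*$ a set of its vertices, and $q,\theta\in(0,1)$.
A spanning subgraph $F$ of $B$ is \emph{$D$-faithful} if
\begin{itemize}
\item[(F1)] $e_F(C)\le(1+\theta)\,q\,e_B(C)+D|C|$ for every vertex set $C$, and
\item[(F2)] $e_F(C^*)\ge(1-\theta)\,q\,e_B(C^*)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:gap}
In the construction above, let $F$ be $D$-faithful with $D\ge1$, and consider the $\{-\lambda,1\}$-game with friendship graph $F$.
If $\varphi$ is satisfiable, then $\SW(\pi^*)\ge\lambda\theta n^2/9$.
If $\varphi$ is $\eta$-unsatisfiable, then $\SW(\pi^*)\le3(1+\lambda)Dn$.
\end{lemma}

\begin{proof}
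Let $\varphi$ be satisfiable.
Then $|C^*|=n/3$ and $2e_B(C^*)=(1-1/t)|C^*|^2$.
By (F2), \eqref{eq:q}, and $\theta\le1/3$,
\[
2e_F(C^*)\ge(1-\theta)(1+3\theta)\,p\,|C^*|^2\ge(1+\theta)\,p\,|C^*|^2.
\]
Now \eqref{eq:surplus} gives $\SW(C^*)\ge(1+\lambda)p\theta|C^*|^2=\lambda\theta n^2/9$.

Next, let $\varphi$ be $\eta$-unsatisfiable and let $C$ be any coalition.
By Tur\'an's theorem, a graph with $s$ vertices and clique number $\omega$ has at most $(1-1/\omega)s^2/2$ edges.
Therefore,
\[
2e_B(C)\le\Bigl(1-\frac1{(1-\eta)t}\Bigr)|C|^2\le\Bigl(1-\frac{1+\eta}t\Bigr)|C|^2\le\Bigl(1-\frac1t\Bigr)(1-5\theta)|C|^2.
\]
Using (F1), \eqref{eq:q}, and $1+x\le e^x$, we obtain
\[
2e_F(C)\le(1+\theta)(1+4\theta)(1-5\theta)\,p\,|C|^2+2D|C|\le p\,|C|^2+2D|C|.
\]
Hence, $\SW(C)\le(1+\lambda)(2D+p)|C|\le3(1+\lambda)D|C|$ by \eqref{eq:surplus}.
Summing over the coalitions of $\pi^*$ completes the proof.
\end{proof}

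\subsection{Inapproximability from Random Friendships}

Random subgraphs are faithful.
We prove this for an arbitrary graph $B$, because we need it again in Section~\ref{sec:threshold}.

\begin{lemma}\label{lem:sample}
Let $B$, $C^*$, $q$, and $\theta$ be as in Definition~\ref{def:faithful}, where $B$ has $n\ge2$ vertices.
Let $F$ contain each edge of $B$ independently with probability $q$, and let $D=3\theta^{-1}\log n$.
Then (F1) fails with probability at most $2/n^2$, and (F2) fails with probability at most $\exp(-\theta^2q\,e_B(C^*)/2)$.
\end{lemma}

\begin{proof}
Fix a nonempty set $C$ and let $\mu=q\,e_B(C)$.
Since $e^\theta-1\le\theta(1+\theta)$, we have $\EV[\exp(\theta e_F(C))]\le\exp(\theta(1+\theta)\mu)$.
By Markov's inequality, $C$ violates (F1) with probability at most $\exp(-\theta D|C|)=n^{-3|C|}$.
There are at most $n^s$ sets of size $s$, so (F1) fails with probability at most $\sum_{s\ge1}n^{-2s}\le2/n^2$.
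The claim about (F2) is the Chernoff bound for the lower tail.
\end{proof}

The following theorem covers every fixed rational $\lambda>0$, and in particular $\{-1,1\}$-games.

\begin{theorem}\label{thm:random}
Let $\lambda=\lambda(n)$ be rational and computable in time polynomial in $n$, with $\lambda=\Oh(1)$ and $\lambda\ge1/n$ for large $n$.
Then no polynomial-time algorithm, even a randomized one, approximates maximum welfare in $\{-\lambda,1\}$-games within a factor of
\begin{enumerate}
\item[(i)] $\Oh(\lambda n^{1-\eps})$ for any fixed $\eps>0$, unless $\NP\subseteq\BPP$;
\item[(ii)] $o(\lambda n/\log^5n)$, unless randomized ETH fails;
\item[(iii)] $o(\lambda n/\log^3n)$, unless randomized Gap-ETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\varphi$ and $L\ge t^4$, apply the construction of Section~\ref{sec:reduction} with $\lambda=\lambda(3tL)$.
We have $p=\Theta(\lambda)=\Omega(1/n)$ and $\theta\ge1/(5t^2)$.
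Thus, \eqref{eq:q} has a solution $q$ with $\Oh(\log n)$ binary digits, and we can sample $F$ as in Lemma~\ref{lem:sample} in polynomial time.

If $\varphi$ is unsatisfiable, (F2) is trivial.
Otherwise, $q\,e_B(C^*)\ge pn^2/18$, and so $\theta^2q\,e_B(C^*)=\Omega(n/t^4)=\Omega(t)$.
In both cases, $F$ is $D$-faithful with probability $1-o(1)$, where $D=3\theta^{-1}\log n$.
By Lemma~\ref{lem:gap}, the reduction has gap
\[
\frac{\lambda\theta n^2/9}{3(1+\lambda)Dn}=\frac{p\,\theta^2n}{81\log n}=\Omega\Bigl(\frac{\lambda\,\eta^2\,n}{t^2\log n}\Bigr).
\]

For (i), we may assume $\eps\le1$.
Take $\eta=1/t$ and $L=t^{\lceil5/\eps\rceil}$.
Then $n$ is polynomial in $t$ and $t^4\le n^{4\eps/5}$, so the gap grows faster than $\lambda n^{1-\eps}$.
An algorithm as in (i) would therefore decide satisfiability in polynomial time with bounded error.

For (ii) and (iii), apply Lemma~\ref{lem:scale} with $f(n)=\lambda n/\log n$.
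We can take $k=4$ if $\eta=1/t$, and $k=2$ if $\eta$ is constant.
\end{proof}

\subsection{Inapproximability under Deterministic Reductions}

To obtain $\NP$-hardness, we construct a faithful subgraph deterministically.
We use the following special case of Theorem~1.5 of Li \cite{Li26}, obtained by taking entropy rate $\gamma/2$ there and truncating the output.
Only this subsection depends on it.

\begin{theorem}[\cite{Li26}]\label{thm:li}
For every $\gamma\in(0,1)$, there is $\alpha>0$ such that, for all sufficiently large $b$ and $m=\lceil\alpha b\rceil$, there is a function $\operatorname{Ext}\colon\{0,1\}^b\times\{0,1\}^b\to\{0,1\}^m$, computable in time polynomial in $b$, with the following property.
If $x$ and $y$ are drawn independently and uniformly from two sets of size at least $2^{\gamma b}$, then $\operatorname{Ext}(x,y)$ is within statistical distance $2^{-\alpha b}$ of the uniform distribution.
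\end{theorem}

We can now answer the question of \cite{BCS25}, which is the case $\lambda=1$.

\begin{theorem}\label{thm:np}
Fix a rational $\lambda>0$ and $\eps\in(0,1/2)$.
For $\{-\lambda,1\}$-games, it is $\NP$-hard to distinguish $\SW(\pi^*)\ge n^{2-\eps}$ from $\SW(\pi^*)\le n^{1+\eps}$.
Consequently, for every fixed $\eps>0$, these games have no deterministic polynomial-time $n^{1-\eps}$-approximation algorithm unless $\mathsf P=\NP$.
\end{theorem}

\begin{proof}
We use the construction of Section~\ref{sec:reduction} with $\eta=1/t$, so $\theta=1/(5t^2)$.
Let $\alpha$ be given by Theorem~\ref{thm:li} for $\gamma=\eps/2$.
Fix an integer $a\ge\max\{3/\alpha,3/\eps\}$, and set $b=a\lceil\log_2t\rceil$ and $L=2^b$.
Then $t^a\le L\le(2t)^a$.
Hence, $n$ is polynomial in $t$, and for large $t$,
\begin{equation}\label{eq:params}
t\le n^{\eps/3}\qquad\text{and}\qquad2^{-m}\le L^{-\alpha}\le t^{-3}\le p\theta.
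\end{equation}
In particular, we can choose $q$ in \eqref{eq:q} to be a multiple of $2^{-m}$.

Identify $[L]$ with $\{0,1\}^b$, read the output of $\operatorname{Ext}$ as an integer between $0$ and $2^m-1$, and let
\[
Z:=\{(x,y)\in[L]^2\colon\operatorname{Ext}(x,y)<q2^m\}.
\]
Let $X,Y\subseteq[L]$.
If both sets have size at least $L^\gamma$, then the density of $Z$ in $X\times Y$ differs from $q$ by at most $L^{-\alpha}\le q\theta$.
In particular, $|Z|\ge(1-\theta)qL^2$.
If one of the sets is smaller, then $|X||Y|\le L^\gamma(|X|+|Y|)$.
Thus, in all cases,
\begin{equation}\label{eq:rectangle}
|Z\cap(X\times Y)|\le(1+\theta)\,q\,|X||Y|+L^\gamma(|X|+|Y|).
\end{equation}

Order the vertices of $G$.
For every edge $uw$ of $G$ with $u<w$, make $(u,x)$ and $(w,y)$ friends if $(x,y)\in Z$.
This defines a subgraph $F$ of $B$ in polynomial time.
The lower bound on $|Z|$ gives (F2).
For a coalition $C$, let $C_u=\{x\colon(u,x)\in C\}$, and sum \eqref{eq:rectangle} with $X=C_u$ and $Y=C_w$ over all edges $uw$.
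Since all degrees in $G$ are at most $3t$, this gives (F1) with $D=3tL^\gamma$.

We now apply Lemma~\ref{lem:gap} and \eqref{eq:params}.
For large $t$, a satisfiable formula yields
\[
\SW(\pi^*)\ge\frac{\lambda n^2}{45t^2}\ge\frac\lambda{45}\,n^{2-2\eps/3}\ge n^{2-\eps},
\]
whereas an unsatisfiable formula yields
\[
\SW(\pi^*)\le9(1+\lambda)\,tL^{\eps/2}n\le9(1+\lambda)\,n^{1+5\eps/6}\le n^{1+\eps}.
\]
This proves the first claim.
For the second, we may assume $\eps\le1$ and apply the first claim with $\eps/3$.
\end{proof}

\begin{corollary}
Fix a nonempty set $W\subseteq\mathbb Q$.
If $W$ contains a positive and a negative number, then approximating maximum welfare in $W$-games within $n^{1-\eps}$ is $\NP$-hard for every $\eps\in(0,1)$.
Otherwise, an optimal partition can be found in polynomial time.
\end{corollary}

\begin{proof}
In the first case, $W$ contains a positive multiple of some set $\{-\lambda,1\}$, and Theorem~\ref{thm:np} applies.
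In the second case, the partition $\{N\}$ or the partition into singletons is optimal.
\end{proof}

\subsection{Approximation for Mild Enmity}

The bounds in Theorem~\ref{thm:random} weaken linearly as $\lambda$ tends to zero.
We show that this is necessary.

\begin{proposition}\label{prop:mild}
There is a deterministic polynomial-time algorithm that, given a $\{-\lambda,0,1\}$-game with $\lambda>0$, computes a $\max\{4,48\lambda n\}$-approximation of maximum welfare.
\end{proposition}

\begin{proof}
Let $F$ be the graph of pairs with valuation $1$, and let $m$ be its number of edges.
Then $\SW(\pi^*)\le2m$, and we may assume $m>0$.
Repeatedly delete a vertex whose current degree is less than $2\lambda n$, and orient its current edges away from it.
Let $K$ be the set of remaining vertices, so $e_F(K)\ge\lambda n|K|$.
If $e_F(K)\ge m/2$, we output $K$ together with singletons.
This is a $4$-approximation, because
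\[
\SW(K)\ge2e_F(K)-\lambda n|K|\ge e_F(K)\ge m/2.
\]

Otherwise, at least $m/2$ edges have been oriented, and all out-degrees are less than $2\lambda n$.
In a uniformly random split of $N$ into $N_1$ and $N_2$, each oriented edge leads from $N_1$ to $N_2$ with probability $1/4$.
By the method of conditional expectations, we find a split for which the set $E'$ of such edges has size at least $m/8$.

Let $s=\lceil1/\lambda\rceil$.
Greedily choose an inclusion-maximal set $M\subseteq E'$ with at most one edge at each vertex of $N_1$ and at most $s$ edges at each vertex of $N_2$.
Every edge of $E'$ starts at a vertex covered by $M$ or ends at a vertex with $s$ edges of $M$.
Therefore,
\[
m/8\le|E'|\le2\lambda n|M|+n|M|/s\le3\lambda n|M|.
\]
The edges of $M$ form disjoint stars, which we output as coalitions together with singletons.
A star with $j\le s$ edges has welfare at least $2j-\lambda j(j-1)\ge j$.
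The total welfare is thus at least $|M|\ge m/(24\lambda n)$.
\end{proof}

\section{The Approximation Threshold under Gap-ETH}\label{sec:threshold}

We now show that, under Gap-ETH, the polynomial-time approximation threshold for general ASHGs is of order $n/\log n$.

\subsection{A Sublinear Approximation for All Games}

The algorithm divides the agents into small groups and solves each group optimally.
Since valuations have both signs, it matters that all pairs of agents share a group with exactly the same probability.

\begin{theorem}\label{thm:alg}
Given an ASHG and an integer $r$ with $2\le r\le n$, a $4n/(r-1)$-approximation of maximum welfare can be computed deterministically in time $3^r$ times a polynomial in the input size.
In particular, for every constant $a>0$, there is a polynomial-time algorithm with approximation factor $n/(a\log n)$ for all large $n$.
\end{theorem}

\begin{proof}
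Choose a prime $\ell$ with $n\le\ell\le2n$, and identify the agents with distinct elements of $\mathbb F_\ell$.
Fix a division of $\mathbb F_\ell$ into blocks of size $r$ and at most one smaller block.
The blocks of size $r$ cover at least half of $\mathbb F_\ell$.

For each of the $\ell(\ell-1)$ affine bijections $h$ of $\mathbb F_\ell$, group the agents $i$ according to the block that contains $h(i)$.
Compute an optimal partition of each group, and let $\pi_h$ be the union of these partitions.
Each group requires $\Oh(3^r)$ steps of the usual dynamic program, in which the optimum for a set $S$ is the maximum, over nonempty $C\subseteq S$, of $\SW(C)$ plus the optimum for $S\setminus C$.
We output the best $\pi_h$.

A uniformly random $h$ maps any two distinct agents to a uniformly random pair of distinct field elements.
Hence, all pairs share a group with the same probability
\[
\sigma\ge\frac12\cdot\frac{r-1}{\ell-1}\ge\frac{r-1}{4n}.
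\]
Let $\pi_h^*$ consist of the nonempty intersections of the coalitions of $\pi^*$ with the groups.
Then $\SW(\pi_h)\ge\SW(\pi_h^*)$, and $\EV[\SW(\pi^*_h)]=\sigma\cdot\SW(\pi^*)$ by linearity.
This proves the first claim.
For the second, take $r=\lceil4a\log n\rceil+1$.
\end{proof}

The theorem also holds for asymmetric valuations, because averaging the two valuations of each pair does not change the welfare of any partition.

\subsection{A Matching Lower Bound for Three Valuations}

The reduction of Section~\ref{sec:reduction} loses logarithmic factors through sampling.
To avoid this, we give a reduction in which all copies of an agent have identical valuations.
An eigenvalue bound takes the place of Tur\'an's theorem.
We place the clauses on an expander, whose largest eigenvalue drops by a constant when a constant fraction of its vertices is removed.
A fixed auxiliary graph then shifts the eigenvalue so that this drop crosses $\lambda$.
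We need two known results.

\begin{theorem}[{\cite[Theorem~1.3]{Alo21}}]\label{thm:alon}
For every sufficiently large even $t$, one can construct in polynomial time a $3$-regular graph on $t$ vertices whose second largest adjacency eigenvalue is at most $2.9$.
\end{theorem}

\begin{theorem}[\cite{She89}]\label{thm:shearer}
Every real number that is at least $\sqrt{2+\sqrt5}\approx2.06$ is a limit of largest adjacency eigenvalues of graphs.
\end{theorem}

Fix a rational $\lambda\ge6$ and a constant $\eta\in(0,1/2]$.
By Theorem~\ref{thm:shearer}, there is a graph $H$ whose largest eigenvalue $\rho$ satisfies
\begin{equation}\label{eq:rho}
\lambda-3<\rho<\lambda-3+\eta/10.
\end{equation}
The eigenvalue $\rho$ has a nonnegative eigenvector.
Approximating it by a positive rational vector and scaling, we find a vector $z$ of positive integers with $z^\top A_Hz>(\lambda-3)\|z\|^2$.
Define $\kappa>0$ by
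\begin{equation}\label{eq:kappa}
3\|z\|^2+z^\top A_Hz=(1+\kappa)\,\lambda\,\|z\|^2.
\end{equation}
Note that $H$, $z$, and $\kappa$ depend only on $\lambda$ and $\eta$.

Given $\varphi$, we may assume that $t$ is even, by duplicating every clause if necessary.
Let $R$ be the graph on $[t]$ from Theorem~\ref{thm:alon}.
A \emph{position} is a pair $(i,w)\in[t]\times V(H)$.
Positions $(i,w)$ and $(i',w')$ are \emph{adjacent} if $ii'$ is an edge of $R$ and $w=w'$, or if $i=i'$ and $ww'$ is an edge of $H$.
The corresponding adjacency matrix is $A:=A_R\otimes I+I\otimes A_H$.

A \emph{type} is a triple $(i,w,j)\in[t]\times V(H)\times[3]$.
Its position is $(i,w)$, and its literal is the $j$th literal of clause $i$.
Two types \emph{conflict} if they have the same position or complementary literals.
In particular, every type conflicts with itself.
Two types are \emph{linked} if their positions are adjacent and they do not conflict.
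Let $P$ and $Q$ be the $0/1$ matrices, indexed by types, that indicate links and conflicts, respectively.

The game has $z_wL$ agents of each type $(i,w,j)$, so $n=3tL\sum_wz_w=\Theta(tL)$.
Two distinct agents have valuation $1$ if their types are linked, $-\lambda$ if their types conflict, and $0$ otherwise.
The \emph{type vector} $x$ of a coalition $C$ counts its agents of each type.
Since $Q$ has ones on the diagonal and agents do not value themselves,
\begin{equation}\label{eq:form}
\SW(C)=x^\top Px-\lambda\,x^\top Qx+\lambda|C|.
\end{equation}

\begin{lemma}\label{lem:form}
If $\varphi$ is satisfiable, there is a coalition $C^*$ whose type vector $x$ satisfies
\[
x^\top Qx=tL^2\|z\|^2\qquad\text{and}\qquad x^\top Px=(1+\kappa)\,\lambda\,x^\top Qx.
\]
If $\varphi$ is $\eta$-unsatisfiable, then $x^\top Px\le\lambda\,x^\top Qx$ for every nonnegative vector $x$.
\end{lemma}

\begin{proof}
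Given a satisfying assignment, choose the index $j_i$ of a true literal in each clause $i$.
Let $C^*$ contain all agents of the types $(i,w,j_i)$, for $i\in[t]$ and $w\in V(H)$.
There is exactly one such type per position, and no two distinct ones conflict.
On these types, $Q$ is the identity matrix, $P$ equals $A$, and $x=L\cdot\mathbf 1\otimes z$.
Hence, $x^\top Qx=tL^2\|z\|^2$ and $x^\top Px=tL^2(3\|z\|^2+z^\top A_Hz)$.
The first claim follows from \eqref{eq:kappa}.

Now let $\varphi$ be $\eta$-unsatisfiable and put $M=P-\lambda Q$.
Among the nonnegative vectors with coordinate sum $1$ that maximize $x^\top Mx$, choose one with the smallest support.
By homogeneity, it suffices to show $x^\top Mx\le0$ for this vector.

Suppose that its support contains two distinct conflicting types $\tau$ and $\tau'$.
Let $d$ be the difference of their unit vectors.
We have $M_{\tau\tau}=M_{\tau'\tau'}=M_{\tau\tau'}=-\lambda$, so $d^\top Md=0$.
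Thus, $(x+sd)^\top M(x+sd)$ is an affine function of $s$.
We can move in a direction in which it does not decrease until one of the two coordinates vanishes.
This contradicts the choice of $x$.

Consequently, the types in the support have distinct positions, and their literals can be made true simultaneously.
The set $S$ of clauses that occur in these types therefore has size at most $(1-\eta)t$.
Reindex $x$ by positions and fill in zeros.
This gives a vector $y$ supported on $S\times V(H)$ with
\[
x^\top Mx=y^\top Ay-\lambda\|y\|^2.
\]

Consider any $u\in\mathbb R^t$ supported on $S$.
Decomposing $u$ along the all-ones vector and its orthogonal complement, and then applying the Cauchy--Schwarz inequality, we get
\[
u^\top A_Ru\le2.9\,\|u\|^2+\frac{0.1}t\Bigl(\sum_{i\in S}u_i\Bigr)^2\le\Bigl(2.9+0.1\,\frac{|S|}t\Bigr)\|u\|^2\le\Bigl(3-\frac\eta{10}\Bigr)\|u\|^2.
\]
Applying this to $u=y(\cdot,w)$ for each $w$ gives $y^\top(A_R\otimes I)y\le(3-\eta/10)\|y\|^2$.
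Moreover, $y^\top(I\otimes A_H)y\le\rho\|y\|^2$.
By \eqref{eq:rho}, we conclude that $y^\top Ay\le\lambda\|y\|^2$, and so $x^\top Mx\le0$.
\end{proof}

We are ready to prove that Theorem~\ref{thm:alg} is optimal under Gap-ETH.

\begin{theorem}\label{thm:tight}
Fix a rational $\lambda\ge6$.
Under Gap-ETH, no deterministic polynomial-time algorithm approximates maximum welfare in $\{-\lambda,0,1\}$-games within a factor of $o(n/\log n)$.
Under randomized Gap-ETH, the same holds for randomized algorithms.
\end{theorem}

\begin{proof}
We combine \eqref{eq:form} with Lemma~\ref{lem:form}.
If $\varphi$ is satisfiable, then $\SW(\pi^*)\ge\SW(C^*)\ge\kappa\lambda tL^2\|z\|^2$.
If $\varphi$ is $\eta$-unsatisfiable, then $\SW(C)\le\lambda|C|$ for every coalition $C$, and so $\SW(\pi^*)\le\lambda n$.
The reduction is deterministic and has gap
\[
\frac{\kappa\,tL^2\|z\|^2}{n}=\frac{\kappa L\|z\|^2}{3\sum_wz_w}\ge\frac{\kappa L}3=\Omega\Bigl(\frac nt\Bigr).
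\]
The theorem follows from Lemma~\ref{lem:scale} with $f(n)=n$ and $k=1$.
\end{proof}

For smaller $\lambda$, including $\{-1,0,1\}$-games, we can thin out the links at random.
This costs one logarithmic factor.

\begin{proposition}\label{prop:smalllambda}
Fix a rational $\lambda>0$.
Under randomized Gap-ETH, no polynomial-time algorithm approximates maximum welfare in $\{-\lambda,0,1\}$-games within a factor of $o(n/\log^2n)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:tight}, we may assume $\lambda<6$.
Take the agents, the matrices $P$ and $Q$, and the constant $\kappa$ from the construction above, with $6$ in place of $\lambda$.
Fix $\theta\in(0,1)$ with $1+\theta<(1-\theta)(1+\kappa)$, and then a dyadic rational $q\in(0,1)$ with
\[
6q(1+\theta)\le\lambda<6q(1-\theta)(1+\kappa).
\]
Let $B$ join all pairs of agents with linked types, and sample $F$ from $B$ as in Lemma~\ref{lem:sample}, so $D=\Oh(\log n)$.
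Give valuation $1$ to the edges of $F$, valuation $-\lambda$ to pairs with conflicting types, and valuation $0$ to all other pairs.
A coalition $C$ with type vector $x$ satisfies
\[
2e_B(C)=x^\top Px\qquad\text{and}\qquad\SW(C)=2e_F(C)-\lambda\,x^\top Qx+\lambda|C|.
\]

Let $\varphi$ be $\eta$-unsatisfiable.
With probability $1-o(1)$, (F1) holds, and Lemma~\ref{lem:form} gives $2e_F(C)\le\lambda\,x^\top Qx+2D|C|$ for all $C$.
Hence, $\SW(\pi^*)\le(2D+\lambda)n=\Oh(n\log n)$.

Let $\varphi$ be satisfiable and take $C^*$ from Lemma~\ref{lem:form}.
Since $e_B(C^*)=\Omega(tL^2)$, (F2) holds with probability $1-o(1)$, and then
\[
\SW(C^*)\ge\bigl(6q(1-\theta)(1+\kappa)-\lambda\bigr)\,tL^2\|z\|^2=\Omega(n^2/t).
\]
The gap is $\Omega(n/(t\log n))$, and Lemma~\ref{lem:scale} applies with $f(n)=n/\log n$ and $k=1$.
\end{proof}

\section{Conclusion}

One positive and one negative valuation suffice to make welfare in symmetric ASHGs $\NP$-hard to approximate within $n^{1-\eps}$.
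For general games, every constant multiple of $n/\log n$ is achievable in polynomial time.
Under Gap-ETH, no factor of smaller order is, even for valuations in $\{-6,0,1\}$.

For the most restricted valuations, the power of the logarithm remains open.
Under randomized Gap-ETH, our bounds place the threshold between $n/\log^3n$ and $n/\log n$ for $\{-1,1\}$-games, and between $n/\log^2n$ and $n/\log n$ for $\{-1,0,1\}$-games.
It would be interesting to know whether an algorithm can exploit these small valuations to beat $n/\log n$.
Another question is whether the tight lower bound already follows from ETH.

\end{document}
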